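# Nash Welfare and Fair Share on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating one facility on a network (a finite connected metric graph of diameter 1), where an agent's utility is one minus her distance from the facility. On a line, the location maximizing the Nash welfare is known to give any $k$ co-located agents out of $n$ a utility of at least $k/n$. We ask how much of this fair share survives on other networks, and we determine it for every network, up to constant factors that depend on the network. The answer is governed by a fractional covering number $\tau$, which is either 1 or at least 2. An individual's worst-case utility is of order $1/n$ if $\tau=1$, of order $1/(n\log n)$ if $\tau=2$, and of order $n^{-\gamma}$ with $\gamma=\pi/\arccos(-\frac1{\tau-1})$ if $\tau>2$. The exponents that occur are dense in $[1,2]$. On a ring, the worst-case utility is $(\pi^2/4+o(1))/(n\log n)$, although some location always gives everyone $1/n$.

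## 1 Introduction

In the facility location problem, a planner chooses one site to serve agents who each want it nearby. One way to balance their interests is to maximize the product of their utilities, known as the Nash welfare. Lam, Aziz and Walsh (2023) study this mechanism, NashFL, on the unit interval with utility equal to one minus distance. They prove that it satisfies *Unanimous Fair Share*: if $k$ of the $n$ agents are at the same location, each of them receives utility at least $k/n$. This guarantee is one of the main reasons to prefer it to the median or the midpoint.

Their model makes sense on any road network once the diameter is scaled to 1. It is then natural to ask whether the guarantee is due to the Nash welfare or to the line. *What share does NashFL guarantee on a given network?*

The usual argument for the fairness of Nash welfare relies on concave utilities, and it fails when the network has a cycle. An agent who loses from a small move of the facility may gain from a larger one, because she can switch to another route. Near a point that is far from many agents, the Nash welfare behaves like the absolute value of a polynomial with many real zeros. The question becomes how close a global maximum can be to a zero, and this depends on how the shortest routes branch.

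**Contributions.** We associate with each network a number $\tau$, its *fan-out*. We show that $\tau$ determines the worst-case utility of $k$ co-located agents for all $1\le k\le n$, up to constants depending only on the network (Theorem 1). In particular, NashFL retains a constant fraction of the fair share exactly when the network has finitely many pairs of points at maximum distance. The loss on other networks is avoidable, since a constant fraction of the fair share is always attainable (Proposition 2).

For an individual on a ring we find the sharp asymptotic constant (Theorem 2). We also obtain the order of NashFL's egalitarian approximation ratio on every network (Theorem 3). Table 1 collects these results. Statements without a proof in the main text are proved in the appendix.

| Network | Fan-out | Worst-case individual utility | Egalitarian ratio |
|---|---|---|---|
| Line (Lam, Aziz and Walsh, 2023) | $1$ | $1/n$ | $n/2$ |
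| Any network with $\tau=1$, such as a tree | $1$ | $\Theta(1/n)$ | $\Theta(n)$ |
| Ring | $2$ | $(\pi^2/4+o(1))/(n\log n)$ | $\Theta(n\log n)$ |
| Any network with $\tau=2$ | $2$ | $\Theta(1/(n\log n))$ | $\Theta(n\log n)$ |
| Three equal roads between two junctions | $3$ | $\Theta(n^{-3/2})$ | $\Theta(n^{3/2})$ |
| Any network with $\tau>2$ | $\tau$ | $\Theta(n^{-\gamma})$ | $\Theta(n^{\gamma})$ |

*Table 1: Guarantees of NashFL on a fixed network, where $\gamma=\pi/\arccos(-\frac1{\tau-1})$. Implied constants depend on the network.*

## 2 Related Work

The Nash location on a line appears in Moulin (2003). Lam, Aziz and Walsh (2023) prove that it satisfies Unanimous Fair Share and has egalitarian ratio $n/2$. Aziz et al. (2021) show that it satisfies a stronger proportional fairness axiom. Walsh (2025) studies strategyproof approximations of the Nash welfare, and Vummintala et al. (2025) place it in a general welfare framework. These results concern the line. Location on networks has been studied for other objectives and for strategyproofness (Schummer and Vohra, 2002; Alon et al., 2010). We know of no earlier fair share bounds for the Nash location on networks with cycles.

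When outcomes can be mixed and utilities are linear, fair share follows from the first-order condition for the Nash product (Fain et al., 2016; Aziz et al., 2019). Our Proposition 3 applies this standard argument to trees. On a ring, utility equals the distance from the agent's antipode, so the problem is also one of obnoxious facility location. Lam et al. (2023) study fair share for an obnoxious facility on an interval, and Proposition 2 adapts their existence argument.

Our proofs are related to Bernstein and Markov inequalities, surveyed by Kalmykov et al. (2021). Riesz (1914) bounded the distance from the maximum modulus of a real trigonometric polynomial to its nearest zero. Nevai and Totik (1986) found a logarithmic factor in the Markov–Bernstein inequality for the weight $e^{-|t|}$. Our logarithm has the same origin, with the weight supplied by agents located at the facility. The integrals that produce $\gamma$ are classical in the theory of entire functions of order less than one (Boas, 1954), and Lemma 9 uses the Hermite–Biehler construction of real-rooted polynomials.

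## 3 Preliminaries

A *network* $G$ is a finite connected graph with at least one edge, whose edges are intervals of positive length. Agents and the facility may be at any point of any edge. We write $d$ for the shortest-path distance and assume that $\max_{x,y\in G}d(x,y)=1$. Two points at distance 1 form a *diametral pair*. The *ring* is $\mathbb R/2\mathbb Z$.

There are $n$ agents with location profile $\mathbf x=(x_1,\dots,x_n)\in G^n$. Under facility location $y$, an agent at $x$ has utility $u(y,x)=1-d(y,x)$. The Nash welfare is $Nash(y)=\prod_i u(y,x_i)$, and the egalitarian social welfare is $ESW(y)=\min_i u(y,x_i)$. A *Nash location* is a maximizer of $Nash$, and NashFL returns one. None of our results depends on how ties are broken.

**Definition 1.** The *share* $s_G(k,n)$ is the infimum of $u(y,x)$ over all profiles of $n$ agents, all their Nash locations $y$, and all points $x$ occupied by at least $k$ agents.

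Unanimous Fair Share requires $s_G(k,n)\ge k/n$ for all $k$. *Individual Fair Share* is the case $k=1$.

**Example 1.** NashFL violates Individual Fair Share on the ring. Let $z=6/25$. Place two agents at $0$, and one at each antipode of $\pm z$. Then $Nash(0)=z^2$, and $Nash(\pm t)\le(1-t)^2|t^2-z^2|$ for $0<t\le1$.

This bound is below $z^2$ for $t\le z$. For $t>z$, we need $t^2(1-t)^2<z^2(1+(1-t)^2)$. This holds for $t\le0.7$ because $1/16<1.09z^2$, and for $t\ge0.7$ because $0.21^2<z^2$. Hence $0$ is the unique Nash location, and two of the four agents receive $6/25<1/4$.

Logarithms are natural, with $\log0=-\infty$. The letters $c,C$ denote positive constants that depend only on $G$ and may change between occurrences. We use four standard facts.

- **(F1)** The mean of $\log|t|$ over an interval of length $\ell$ is at least $\log(\ell/(2e))$.
- **(F2)** (Poisson's formula.) For real $\zeta,\xi$ and $\eta>0$,
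$$\log|\xi+\mathrm i\eta-\zeta|=\frac1\pi\int_{\mathbb R}\frac{\eta\log|t-\zeta|}{(t-\xi)^2+\eta^2}\,dt.$$
- **(F3)** For $0<a<1$,
$$\int_0^\infty\frac{\log(1+s)}{s^{1+a}}\,ds=\frac{\pi}{a\sin\pi a},\qquad \int_0^\infty\frac{\log|1-s|}{s^{1+a}}\,ds=\frac{\pi\cos\pi a}{a\sin\pi a}.$$
- **(F4)** (Duffin and Schaeffer, 1937.) If $f$ is entire, real on $\mathbb R$, and satisfies $|f(\omega)|\le e^{|\operatorname{Im}\omega|}$, then $f'^2+f^2\le1$ on $\mathbb R$.

## 4 Networks: Structural Properties

Let $D(v)$ be the set of directions in which one can leave a point $v$. An interior point of an edge has two. For small $t$, we write $v+tb$ for the point at distance $t$ from $v$ in direction $b$. For $x\ne v$, let $S(v,x)\subseteq D(v)$ be the set of initial directions of shortest paths from $v$ to $x$.

**Definition 2.** A set $S\subseteq D(v)$ is *remote at $v$* if for every $\epsilon>0$ there is a point $x$ with $d(v,x)>1-\epsilon$ and $S(v,x)=S$. Let
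$$\tau(v)=\min\Big\{\sum_{b\in D(v)}\lambda_b\;:\;\lambda\ge0,\ \sum_{b\in S}\lambda_b\ge1\text{ for every }S\text{ remote at }v\Big\}.$$
The *fan-out* of $G$ is $\tau=\max_{v\in G}\tau(v)$.

Thus $\tau(v)$ is the fractional number of directions needed to approach every point that is almost a diameter away from $v$. It takes finitely many values, and $\tau(v)\le|D(v)|$.

We first describe the utilities of distant agents near $v$.

**Lemma 1.** For every $v\in G$ there is $R=R(v)\in(0,1/8]$ such that the closed ball of radius $R$ about $v$ is a star with no vertex of $G$ other than possibly $v$, and the following hold.

(a) If $z=u(v,x)\le2R$, then $S(v,x)$ is remote at $v$, and for $0\le t\le R$,
$$u(v+tb,x)=\begin{cases}z+t&\text{if }b\in S(v,x),\\ |z-t|&\text{otherwise.}\end{cases}$$

(b) If $S\neq D(v)$ is remote at $v$ and $0<z\le2R$, then some $x$ has $u(v,x)=z$ and $S(v,x)=S$.

**Lemma 2.** If $G$ has finitely many diametral pairs, then $\tau=1$, and no point $v$ has a remote set other than $D(v)$. Otherwise $\tau\ge2$.

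*Proof.* Suppose that some $S\ne D(v)$ is remote at $v$, and take $b\notin S$. By Lemma 1, for each $z\in(0,R)$ there is a point $x_z$ with $u(v+tb,x_z)=|z-t|$ for $t\le R$. Taking $t=z$ gives infinitely many diametral pairs. Now fix $t\in(0,R)$ and let $z$ approach $t$ from either side. Both singletons are then remote at $v+tb$, so $\tau\ge2$.

Suppose instead that no such $v$ and $S$ exist. Then $\tau(v)\le1$ for all $v$, with equality when $v$ belongs to a diametral pair. By Lemma 1(a), $u(v+tb,x)>0$ for all $x$ and $0<t\le R(v)$. So the points belonging to diametral pairs have no accumulation point, and by compactness there are finitely many. ∎

Trees therefore have fan-out 1, and the ring has fan-out 2. Larger values also occur.

**Proposition 1.** Every rational number that is at least 2 is the fan-out of some network. In particular, two vertices joined by $P\ge2$ edges of length 1 form a network of fan-out $P$.

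Next we show that the geometry never rules out a share proportional to $k/n$.

**Proposition 2.** For every network there is $c>0$ such that every profile admits a location giving each group of $k$ co-located agents utility at least $ck/n$. On the ring, we can take $c=1$.

*Proof.* Fix $v$ and $b\in D(v)$, and let $k_x$ be the number of agents at $x$. By Lemma 1(a), the set of $t\in[0,R]$ with $u(v+tb,x)<Rk_x/(4n)$ has length at most $Rk_x/(2n)$. (It is empty if $u(v,x)>2R$.) These sets cannot cover $[0,R]$.

On the ring, the set where $u(\cdot,x)<k_x/n$ is an open arc of length $2k_x/n$. Finitely many open arcs of total length 2 cannot cover the ring. ∎

In particular, all utilities at a Nash location are positive.

## 5 Fairness of the Nash Solution

On trees, the guarantee for the line is unchanged.

**Proposition 3.** On a tree, NashFL satisfies Unanimous Fair Share.

*Proof.* Let $y$ be a Nash location, and let $k$ agents be at $x$. Distances in a tree are convex along paths. Moving a fraction $t$ of the way from $y$ to $x$ therefore gives agent $i$ at least $(1-t)u(y,x_i)+tu(x,x_i)$. Optimality at $t=0$ yields $\sum_iu(x,x_i)/u(y,x_i)\le n$, so $k/u(y,x)\le n$. ∎

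We now state our main result. For $0<r\le1$, define
$$\varphi(r)=\begin{cases}r&\text{if }\tau=1,\\ r/\log(e/r)&\text{if }\tau=2,\\ r^{\gamma}&\text{if }\tau>2,\end{cases}\qquad\text{where }\gamma=\frac{\pi}{\arccos\left(-\frac1{\tau-1}\right)}\text{ for }\tau\ge2.$$

**Theorem 1.** For every network $G$ there are $c,C>0$ such that, for all $1\le k\le n$,
$$c\,\varphi(k/n)\le s_G(k,n)\le C\,\varphi(k/n).$$

As $\tau$ goes from 2 to infinity, $\gamma$ increases continuously from 1 to 2. By Proposition 1, the exponents that occur are dense in $[1,2]$. Among networks of maximum degree $\Delta\ge3$, the largest exponent is attained by $\Delta$ equal parallel edges.

For $\tau\ge2$, put $p=1/\tau\le1/2$ and $\alpha=1/\gamma\in(1/2,1]$, so that $p+(1-p)\cos\pi\alpha=0$. Both halves of the proof use the function
$$K(s)=p\log(1+s)+(1-p)\log|1-s|,\qquad s\ge0.$$
By Lemma 1, $K(t/z)$ is the expected change in the log-utility of a distant agent with utility $z$ when the facility moves a distance $t$, in a direction that leads towards her with probability $p$.

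**Lemma 3.** We have $\log|1-s|\le K(s)\le\frac12\log|1-s^2|$. The function $K$ decreases on $(0,1)$, increases on $(1,\infty)$, and changes sign once, from negative to positive. Moreover, $\int_0^\infty K(s)s^{-1-\alpha}\,ds=0$.

*Proof.* The inequalities follow from $|1-s|\le1+s$ and $p\le1/2$. The shape follows from $K'(s)=\frac p{1+s}-\frac{1-p}{1-s}$, together with $K(0)=0$ and $K(s)\to\infty$ as $s\to\infty$. For $\alpha<1$, the integral vanishes by (F3) and the choice of $\alpha$. For $\alpha=1$, we have $K(s)=\frac12\log|1-s^2|$, so we change variable to $s^2$ and use (F3) with $a=1/2$. ∎

### 5.1 Guaranteed Utility

A Nash location has at least the expected log-welfare of any random location. We choose random locations that reward every agent whose utility is small. The next three lemmas give the estimates for a single agent. Write $h(s)=\frac12\log(1+s^2)$.

**Lemma 4.** Let $T$ have density $\alpha t^{-1-\alpha}$ on $[1,\infty)$. There is $c_1\in(0,1]$, depending only on $p$, such that for all $z\ge0$ and $\lambda>0$,
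$$\mathbb E\big[p\log(z+\lambda T)+(1-p)\log|z-\lambda T|\big]\ge\tfrac12\log(z^2+c_1\lambda^2).$$

**Lemma 5.** Let $z\ge0$, $\delta>0$, $0\le\rho\le\delta$ and $\sigma\in\{\pm1\}$, and suppose that $u=|z+\sigma\rho|>0$. If $U$ is uniform on $[0,4\rho]$, then
$$\mathbb E\log|z+\sigma U|+\tfrac12\log\big(z^2+(180\delta)^2\big)-2\log u\ge h(\delta/u).$$

**Lemma 6.** Let $u>0$, $0<\delta\le\rho$ and $\kappa_\delta(s)=\frac2\pi\frac{\delta}{s^2+\delta^2}$. Then
$$h(\delta/u)\le\int_0^\rho\tfrac12\log\Big|1-\frac{s^2}{u^2}\Big|\,\kappa_\delta(s)\,ds+\frac{10\delta}{\rho}\,h(\rho/u).$$

*Proof of the lower bound in Theorem 1.* Let $A=180/\sqrt{c_1}$ if $\tau\ge2$, and $A=180$ if $\tau=1$. By compactness, finitely many open balls with centre $v$ and radius $R(v)/A$ cover $G$. It suffices to treat a Nash location $y$ in one of them, with constants depending on that ball. Write $R=R(v)$, $\delta_0=R/A$ and $y=v+\rho b_0$, where $0\le\rho<\delta_0$.

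Let $z_i=u(v,x_i)$, $u_i=u(y,x_i)$ and $I=\{i:z_i\le2R\}$. For $i\in I$, Lemma 1 gives a sign $\sigma_i$ such that $u(v+tb_0,x_i)=|z_i+\sigma_it|$ for $0\le t\le R$.

Agents outside $I$ have utility at least $R$ within distance $R$ of $v$, so their log-utilities are $(1/R)$-Lipschitz there. The optimality of $y$ therefore implies
$$\sum_{i\in I}\log\frac{u(w,x_i)}{u_i}\le\frac nR\,d(w,y)\qquad\text{whenever }d(w,v)\le R.\tag{1}$$

If $\tau=1$, then every $\sigma_i$ equals 1 by Lemma 2. Differentiating (1) along $v+tb_0$, from the right at $t=\rho$, gives $\sum_{i\in I}1/u_i\le n/R$. So a group of $k$ co-located agents receives at least $Rk/n$, whether or not it lies in $I$.

Now suppose that $\tau\ge2$. We may assume that $I\neq\emptyset$. Define
$$H(\delta)=\sum_{i\in I}h(\delta/u_i),\qquad \varepsilon(\delta)=\begin{cases}\delta\log(1/\delta)&\text{if }\tau=2,\\ \delta^\alpha&\text{if }\tau>2.\end{cases}$$
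We claim that
$$H(\delta)\le Cn\,\varepsilon(\delta)\qquad\text{for }0<\delta\le\delta_0.\tag{2}$$

**Case 1** ($\delta\ge\rho$). Since $\tau(v)\le\tau$, some probability distribution on $D(v)$ gives every remote set mass at least $p$. Average (1) over $w=v+tb$, with $b$ drawn from this distribution. By Lemma 1(a) and $z_i+t\ge|z_i-t|$, we obtain for $0\le t\le R$
$$\Psi(t):=\sum_{i\in I}\big[p\log(z_i+t)+(1-p)\log|z_i-t|-\log u_i\big]\le\frac{n(t+\rho)}R.$$

We also need to bound $\Psi(t)$ for $t>R$. Averaging (1) over $w=v+tb_0$ with $t\in[0,R]$ and using (F1) gives $\sum_{i\in I}\log(1/u_i)\le Cn$. For $t>R$ we have $z_i+t\le3t\le t/R$, and hence $\Psi(t)\le n(C+\log(t/R))$.

Let $T$ be as in Lemma 4. Since $\rho\le A\delta\le R$,
$$\mathbb E\,\Psi(A\delta T)\le Cn\delta^\alpha\left(\int_{A\delta}^Rt^{-\alpha}\,dt+\int_R^\infty\frac{1+\log(t/R)}{t^{1+\alpha}}\,dt\right)\le Cn\,\varepsilon(\delta).$$
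By Lemma 4 and the choice of $A$, it follows that
$$\sum_{i\in I}\Big[\tfrac12\log\big(z_i^2+(180\delta)^2\big)-\log u_i\Big]\le Cn\,\varepsilon(\delta).$$
Next, average (1) over $w=v+Ub_0$, with $U$ uniform on $[0,4\rho]$. This gives
$$\sum_{i\in I}\big[\mathbb E\log|z_i+\sigma_iU|-\log u_i\big]\le\frac{3n\rho}R\le Cn\,\varepsilon(\delta).$$
Adding the last two inequalities and applying Lemma 5 proves (2) in this case.

**Case 2** ($\delta<\rho$). For $0\le s\le\rho$, averaging (1) over the two points $v+(\rho\pm s)b_0$ gives
$$\sum_{i\in I}\tfrac12\log|1-s^2/u_i^2|\le ns/R.$$
We have $\int_0^\rho s\,\kappa_\delta(s)\,ds=\frac\delta\pi\log(1+\rho^2/\delta^2)\le\delta\log(1/\delta)$. Summing Lemma 6 over $I$, and bounding $H(\rho)$ by Case 1, yields
$$H(\delta)\le Cn\Big(\delta\log\frac1\delta+\frac\delta\rho\,\varepsilon(\rho)\Big)\le Cn\,\varepsilon(\delta).$$
The last step uses that $\varepsilon(t)/t$ is decreasing. This proves (2).

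Finally, consider $k$ co-located agents with utility $u$ at $y$, and put $r=k/n$. If $u\ge\delta_0$, we are done. Otherwise these agents belong to $I$, and (2) with $\delta=u$ gives $k\,h(1)\le Cn\,\varepsilon(u)$. That is, $\varepsilon(u)\ge cr$.

For $\tau>2$, this says that $u\ge cr^\gamma$. For $\tau=2$, the inequality $u\log(1/u)\le\sqrt u$ first gives $\log(1/u)\le C\log(e/r)$, and hence $u\ge cr/\log(e/r)$. ∎

### 5.2 Worst-Case Profiles

In this subsection, let $\tau\ge2$, fix $v$ with $\tau(v)=\tau$, and write $R=R(v)$. We arrange distant agents so that their gains and losses nearly cancel in every direction. Agents placed at $v$ then keep the facility there.

**Lemma 7.** There is a constant $C_0$ with the following property. Suppose that $0<z_1\le\dots\le z_L\le R/2$ and $M$ satisfy
$$\sum_jK(t/z_j)\le Mt\quad(0\le t\le R/4),\qquad\sum_j\log(1/z_j)\le M.\tag{3}$$
Then for every $n\ge C_0M$ there is a profile of $n$ agents whose unique Nash location is $v$, with $ESW(v)=z_1$ and $\max_yESW(y)\ge R/2$.

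*Proof.* The dual of the program defining $\tau(v)$ has a rational optimal solution. Clearing denominators gives a list $S_1,\dots,S_q$ of remote sets in which each direction appears at most $pq$ times. Deleting the copies of $D(v)$ leaves a nonempty list with the same property, so we may assume there are none.

For each $j$ and $l$, use Lemma 1(b) to place an agent at a point $x$ with $u(v,x)=z_j$ and $S(v,x)=S_l$. Place the other $m=n-qL$ agents at $v$. By (3) we have $L\le M$, so taking $C_0=q(1+5/R)$ ensures that $m\ge5qM/R$.

For $0<t\le R/4$, Lemma 1(a) gives
$$\log\frac{Nash(v+tb)}{Nash(v)}\le q\sum_jK(t/z_j)+m\log(1-t)\le(qM-m)t<0.$$
If $d(w,v)>R/4$, then $\log Nash(w)\le-mR/4<-qM\le\log Nash(v)$. So $v$ is the unique Nash location. At any point $v+Rb$, every agent has utility at least $R/2$. ∎

The next two lemmas supply suitable sequences.

**Lemma 8.** If $\tau>2$, then $\sum_{j\ge12}K(t/j^\gamma)\le0$ for all $t\ge0$.

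**Lemma 9.** For every $L\geq 1$ there are numbers $0<a_1<\dots<a_L\le2L^2$ such that
$$\prod_{j=1}^L\big|1-t^2/a_j^2\big|\le e^{|t|}\qquad\text{for all real }t,$$
and $a_1=(\pi^2/4+o(1))/\log L$ as $L\to\infty$.

*Proof of the upper bound in Theorem 1.* If $\tau=1$, place $k$ agents at one point of a diametral pair and $n-k$ at the other. The utilities of these two points sum to at most 1, and every division of 1 is attained on a shortest path between them. So every Nash location gives the first group exactly $k/n$.

For $\tau\ge2$, we show that for every large $M$, some sequence satisfying (3) has smallest term at most $C\varphi(1/M)$.

**Case 1** ($\tau=2$). Take $L=\lfloor M^{1/3}\rfloor$ and $z_j=a_j/M$, with $a_j$ from Lemma 9. For large $M$ we have $z_L\le R/2$ and $\sum_j\log(1/z_j)=O(L\log M)\le M$. Lemma 9 also gives $\sum_jK(t/z_j)\le Mt/2$ and $z_1\le C/(M\log M)$.

**Case 2** ($\tau>2$). Put $z_j=(R/2)(j/L)^\gamma$ for all $j\geq 1$, and use the terms $z_{12},\dots,z_L$. We have $K(s)\ge\log(1-s)\ge-2s$ for $s\le1/2$. So for $t\le R/4$, Lemma 8 gives
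$$\sum_{j=12}^LK(t/z_j)\le-\sum_{j>L}K(t/z_j)\le2t\sum_{j>L}\frac1{z_j}\le\frac{4L}{R(\gamma-1)}\,t.$$
Also, $\sum_{j=12}^L\log(1/z_j)\le L\log(2/R)+\gamma L$. Hence (3) holds with $L=\lfloor cM\rfloor$ for a small enough $c$, and $z_{12}\le CM^{-\gamma}$.

Now let $n'=\lfloor n/k\rfloor$. If $n'$ is below a suitable constant, the bound follows from $s_G\le1$. Otherwise, apply Lemma 7 with $n'$ agents and $M=n'/C_0$. Replace each agent by $k$ copies, and add $n-kn'$ agents at $v$. The unique Nash location is still $v$, and some group of $k$ agents receives at most $C\varphi(1/M)\le C\varphi(k/n)$. ∎

### 5.3 The Ring

On the ring, Proposition 2 shows that Unanimous Fair Share can always be met. We find the exact asymptotic factor by which NashFL can fall short for an individual.

**Theorem 2.** On the ring, as $n\to\infty$,
$$s_G(1,n)=\frac{\pi^2/4+o(1)}{n\log n}.$$

*Proof.* An agent whose antipode is $\zeta$ has utility $d(t,\zeta)$ at $t$.

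**Upper bound.** Let $L=\lfloor n/\log n\rfloor$ and $m=n-2L$. With $a_j$ from Lemma 9, put $z_j=\min\{a_j/m,1\}$. Place $m$ agents at $0$, and for each $j$ place two agents with antipodes $z_j$ and $-z_j$. For $|t|\le1$,
$$\frac{d(t,\pm z_j)}{z_j}\le\Big|1\mp\frac{mt}{a_j}\Big|.$$
This is immediate if $z_j=a_j/m$. Otherwise the left side equals $1-|t|$, and $m/a_j<1$. Hence for $0<|t|\le1$,
$$\frac{Nash(t)}{Nash(0)}\le(1-|t|)^me^{m|t|}<1.$$
The unique Nash location is $0$, where some agent receives $a_1/m=(\pi^2/4+o(1))/(n\log n)$.

**Lower bound.** Rotate a given profile so that the Nash location is $0$. Let $\zeta_i\in[-1,1]\setminus\{0\}$ be the agents' antipodes, so that their utilities are $|\zeta_i|$. Suppose that $n_+$ of the $\zeta_i$ are positive and $n_-$ are negative. Define the polynomial $\Pi(t)=\prod_i(1-t/\zeta_i)$.

The mean of $\log Nash$ over the ring is $-n$, so $\prod_i|\zeta_i|\ge e^{-n}$. Consequently,
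$$\log|\Pi(t)|\le n\big(1+\log(1+|t|)\big)\qquad(t\in\mathbb R).\tag{4}$$
For $|t|\le1/2$, we have $|t-\zeta_i|=d(t,\zeta_i)$ unless $|t-\zeta_i|>1$. In that case $t$ and $\zeta_i$ have opposite signs, and
$$\frac{|t-\zeta_i|}{d(t,\zeta_i)}\le\frac{1+|t|}{1-|t|}\le e^{2|t|+t^2}.$$
Since $Nash(t)\le Nash(0)$, it follows that
$$\log|\Pi(\pm t)|\le2n_\mp t+nt^2\qquad(0\le t\le1/2).\tag{5}$$

We insert (4) and (5) into (F2), with $|\xi|\le1/4$ and $0<\eta\le1/4$. Writing $t=(t-\xi)+\xi$ shows that
$$\frac1\pi\int_0^{1/2}\frac{\eta\,t}{(t-\xi)^2+\eta^2}\,dt\le\frac\eta\pi\log\frac1\eta+|\xi|.$$
The term $nt^2$ contributes $O(n(\eta+\xi^2))$, because $t^2\le2(t-\xi)^2+2\xi^2$. The range $|t|>1/2$ contributes at most $Cn\eta$, by (4). As $n_++n_-=n$, we obtain
$$\log|\Pi(\xi\pm\mathrm i\eta)|\le\frac{2n}\pi\,\eta\log\frac1\eta+Cn(|\xi|+\eta).\tag{6}$$

Put $\Lambda_n=\frac2\pi n\log n$. If the lower bound fails, there is a sequence of profiles with $n\to\infty$ in which some $\Lambda_n\zeta_i$ converges to a point $\zeta\in(-\pi/2,\pi/2)$. By (6) and continuity, the functions $f_n(\omega)=\Pi(\omega/\Lambda_n)$ satisfy
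$$\log|f_n(\omega)|\le|\operatorname{Im}\omega|+o(1)$$
uniformly on bounded subsets of $\mathbb C$. By Montel's theorem, a subsequence converges locally uniformly to a function $f$ satisfying the hypotheses of (F4), with $f(0)=1$ and $f(\zeta)=0$.

By (F4), $\arcsin f$ is 1-Lipschitz on every real interval where $|f|<1$. So a real zero of $f$ is at distance at least $\pi/2$ from every real point where $|f|=1$. This contradicts $|\zeta|<\pi/2$. ∎

## 6 Approximation of Egalitarian Social Welfare

The egalitarian approximation ratio of NashFL is the supremum, over profiles of $n$ agents, of $\max_yESW(y)$ divided by the egalitarian social welfare of its output. On the line it equals $n/2$ (Lam, Aziz and Walsh, 2023). Our results give its order on every network.

**Theorem 3.** On a fixed network, the egalitarian approximation ratio of NashFL is $\Theta(n)$ if $\tau=1$, $\Theta(n\log n)$ if $\tau=2$, and $\Theta(n^\gamma)$ if $\tau>2$.

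*Proof.* Utilities are at most 1, so the ratio is at most $1/s_G(1,n)\le C/\varphi(1/n)$. Conversely, take the profiles of Section 5.2 with $k=1$. Each of their Nash locations has egalitarian social welfare at most $C\varphi(1/n)$. The optimum is $1/2$ if $\tau=1$, and it is at least $R/2$ otherwise by Lemma 7. ∎

## 7 Discussion and Future Work

We have determined the order of the share that NashFL guarantees on every fixed network. The full fair share survives on trees, and a constant fraction survives exactly when there are finitely many diametral pairs. On all other networks, the loss is a logarithm or a power of $n$, as determined by the fan-out.

Two restrictions should be kept in mind. First, as in the model on the line, utility reaches zero at a distance of one diameter, and our results describe how close to zero it can get. Second, our constants depend on the network, and the fan-out depends on exact ties between path lengths. We have not determined how the share behaves when the roads are only approximately equal and $n$ is moderate, or when the network grows with $n$.

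Several other questions remain. We would like to know the analogue of the constant $\pi^2/4$ for three parallel roads. It would also be interesting to find the most efficient power-mean objective that guarantees $\Omega(k/n)$ on every network. Finally, one could ask the same questions for several facilities.

## Appendix

### A. Proof of Lemma 1

Along each edge, the distance from a fixed point is piecewise linear, with finitely many pieces and slopes $\pm1$. Hence $W=\{w:d(v,w)=1\}$ is finite. If $W$ is empty, then (a) and (b) are vacuous for small $R$.

Otherwise, choose $r_0\in(0,1/4]$ so that the closed $r_0$-balls about $v$ and about each $w\in W$ are stars containing no vertex except possibly their centres. No distance exceeds 1, so for small $r_0$ we also have
$$d(v+sb,w)=d(v,w+sa)=1-s$$
for all $s\le r_0$, $w\in W$, $b\in D(v)$ and $a\in D(w)$. Put
$$g(b,a)=d(v+r_0b,\,w+r_0a)+2r_0-1\ge0.$$

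Let $t,z\in[0,r_0]$. A path from $v+tb$ to $w+za$ passes through an endpoint of each of the disjoint segments $[v,v+r_0b]$ and $[w,w+r_0a]$. The four choices of endpoints give
$$d(v+tb,w+za)=\min\{1+t+z,\ 1+t-z,\ 1-t+z,\ 1+g(b,a)-t-z\}.$$
Therefore
$$u(v+tb,w+za)=\max\{|z-t|,\ z+t-g(b,a)\}.$$

Choose $R\le r_0/2$ so that every positive $g(b,a)$ exceeds $3R$. By compactness, we may also require that every $x$ with $u(v,x)\le2R$ lies within $r_0$ of $W$. Such an $x$ has the form $w+za$ with $z=u(v,x)$. For $t\le R$, its utility at $v+tb$ is $z+t$ if $g(b,a)=0$, and $|z-t|$ otherwise.

If $z=0$, the two expressions agree, and $S(v,x)=D(v)$ is remote. If $z>0$, then $S(v,x)=\{b:g(b,a)=0\}$. This set is the same for all $z\in(0,2R]$, so it is remote. This proves (a). Every remote set other than $D(v)$ arises in the second way, which proves (b). ∎

### B. Proof of Proposition 1

Let $P,Q$ be positive integers with $P\ge2Q$. Take vertices $v,w$ and $v_j,w_j$ for $j\in\mathbb Z_P$. Join $v$ to every $v_j$ and $w$ to every $w_j$. Join $v_j$ to $w_j,\dots,w_{j+Q-1}$. Give every edge length $1/3$. For $Q=1$, this network consists of $P$ parallel paths of length 1.

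Let $\ell(x)=d(v,x)=1-d(w,x)$. Routing through $v$ or through $w$ gives
$$d(x,y)\le\min\{\ell(x)+\ell(y),\ 2-\ell(x)-\ell(y)\}\le1.$$
So the diameter is 1, and every diametral pair satisfies $\ell(x)+\ell(y)=1$.

Apart from $D(v)$, the remote sets at $v$ are $P$ sets of size $Q$, one for each edge at $w$. Each direction lies in $Q$ of them. Hence $\tau(v)=P/Q$, and likewise $\tau(w)=P/Q$.

At any other point $y$, fix one direction in which $\ell$ decreases and one in which it increases. By Appendix A, a point $x$ with small $z=u(y,x)$ lies at distance $z$ along an edge from a diametral partner of $y$. Thus $\ell(x)+\ell(y)=1\pm z$, and a shortest path from $y$ to $x$ can be routed through $v$ or $w$, starting in one of the two fixed directions. So $\tau(y)\le2$, and the fan-out is $P/Q$. ∎

### C. Proof of Lemma 4

For $z=0$, the left side is at least $\log\lambda$, which suffices. For $z>0$, it equals $\log z+g(\beta)$, where $\beta=\lambda/z$ and, by Lemma 3,
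$$g(\beta)=\alpha\beta^\alpha\int_\beta^\infty\frac{K(s)}{s^{1+\alpha}}\,ds=-\alpha\beta^\alpha\int_0^\beta\frac{K(s)}{s^{1+\alpha}}\,ds.$$
The function $g$ is continuous. It is positive because $K$ changes sign once, from negative to positive.

For $\beta\le1$, the bound $K(s)\le-s^2/2$ on $(0,1)$ gives $g(\beta)\ge\alpha\beta^2/(4-2\alpha)$. For $\beta\ge2$, we have $g(\beta)\ge\log(\beta-1)$. Hence $(e^{2g(\beta)}-1)/\beta^2$ is bounded below on $(0,\infty)$ by some $c_1\in(0,1]$, which is the claim. ∎

### D. Proof of Lemma 5

**Case 1** ($z\ge8\rho$). Here $z>0$. Put $\beta=\rho/z\le1/8$ and $w=\delta^2/z^2\ge\beta^2$. We use $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$, together with $\mathbb EU=2\rho$ and $\mathbb EU^2\le6\rho^2$. The first-order terms cancel, so the left side is at least
$$\tfrac12\log(1+180^2w)-6\beta^2.$$
Since $u\ge7z/8$, we have
$$e^{12\beta^2}\Big(1+\frac{\delta^2}{u^2}\Big)\le(1+24\beta^2)(1+2w)\le1+27w,$$
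and the claim follows.

**Case 2** ($z<8\rho$). Here $u\le9\rho\le9\delta$. By (F1), $\mathbb E\log|z+\sigma U|\ge\log(\rho/2)$. So the left side is at least
$$\log\frac{90\rho\delta}{u^2}\ge\log\frac{10\delta}{u}\ge h(\delta/u).\qquad∎$$

### E. Proof of Lemma 6

By (F2), the integral in the statement, extended to $(0,\infty)$, equals $h(\delta/u)$. It therefore suffices to bound its part $J$ over $(\rho,\infty)$. Note that $\kappa_\delta(s)\le\delta/s^2$.

If $u\le2\rho$, we use $\frac12\log|1-s^2/u^2|\le h(s/u)\le h(\rho/u)+\log(s/\rho)$ for $s\ge\rho$. Since $h(\rho/u)\ge h(1/2)>1/9$, this gives
$$J\le\frac\delta\rho\big(h(\rho/u)+1\big)\le\frac{10\delta}\rho\,h(\rho/u).$$

If $u>2\rho$, we use $-\frac12\log(1-s^2/u^2)\le s^2/u^2$ for $s\le\rho$. Since $h(\rho/u)\ge\rho^2/(4u^2)$, this gives
$$J\le h(\delta/u)+\int_0^\rho\frac{s^2}{u^2}\cdot\frac{\delta}{s^2}\,ds\le\frac{2\delta\rho}{u^2}\le\frac{8\delta}\rho\,h(\rho/u).\qquad∎$$

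### F. Proof of Lemma 8

The case $t=0$ is trivial. Otherwise write $t=\xi^\gamma$ and $f(x)=K((\xi/x)^\gamma)$. By Lemma 3, $f$ decreases on $(0,\xi)$ and increases on $(\xi,\infty)$. The substitution $s=(\xi/x)^\gamma$ shows that $\int_0^\infty f=0$.

If $\xi<13$, then $(\xi/j)^\gamma\le(13/12)^2<\sqrt2$ for every $j\ge12$. By Lemma 3, every term of the sum is then nonpositive.

Otherwise let $m=\lfloor\xi\rfloor\ge13$. We have $f(j)\le\int_{j-1}^jf$ for $j\le m$, and $f(j)\le\int_j^{j+1}f$ for $j>m$. Hence
$$\sum_{j\ge12}f(j)\le-\int_0^{11}f-\int_m^{m+1}f.$$
By Lemma 3 and $\gamma\ge1$, we have $f(x)\ge\log(|\xi-x|/x)$. So (F1) gives $\int_m^{m+1}f\ge-\log(2e(m+1))$. Also,
$$\int_0^{11}f\ge\int_0^{11}\log\frac{m-x}x\,dx=\log\frac{m^m}{11^{11}(m-11)^{m-11}}\ge\log\binom m{11}\ge\log\binom m2.$$
Finally, $\binom m2\ge2e(m+1)$ for $m\ge13$. ∎

### G. Proof of Lemma 9

For real $t$, let
$$E(t)=\prod_{l=1}^{2L}\Big(1+\frac{\mathrm it}{l-1/2}\Big),\qquad\theta(t)=\sum_{l=1}^{2L}\arctan\frac t{l-1/2}.$$
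Then $\operatorname{Re}E=|E|\cos\theta$ is an even polynomial of degree $2L$ with value 1 at $0$. On $[0,\infty)$, the function $\theta$ increases from $0$ towards $L\pi$. So $\operatorname{Re}E$ has $L$ positive zeros $t_j$, given by $\theta(t_j)=(j-\frac12)\pi$, and
$$\operatorname{Re}E(t)=\prod_{j=1}^L(1-t^2/t_j^2).$$
The product formula for $\cosh$ gives $|E(t)|^2\le\cosh\pi t\le e^{\pi|t|}$. Thus the numbers $a_j=\pi t_j/2$ satisfy the required inequality.

For the largest zero,
$$\frac\pi2=L\pi-\theta(t_L)=\sum_{l=1}^{2L}\arctan\frac{l-1/2}{t_L}\le\frac{2L^2}{t_L},$$
so $a_L\le2L^2$.

For the smallest zero, the bounds $s-s^3/3\le\arctan s\le s$ show that $\theta(\beta/\log L)\to\beta$ for every fixed $\beta>0$. Hence $t_1=(\pi/2+o(1))/\log L$, and $a_1=(\pi^2/4+o(1))/\log L$. ∎
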